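\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}[thm]{Remark}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bH}{\mathbb{H}}

\title{\Large\bf A short proof of the well-posedness of\\
second-order adjoint equations in fermion fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
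P.~Wang and S.~Wang showed that the second-order adjoint equation of a quantum
stochastic control system in fermion fields has a unique relaxed transposition
solution. We give a short proof of this theorem and its estimate under the same
hypotheses: the data are adapted and take values in the bounded operators, with
square-integrable coefficients and an integrable source term. The first
component of the solution is an explicit product of bounded operators, and the
other two are read off from a $2\times2$ operator matrix. No Hilbert--Schmidt
approximation, weak compactness or It\^o formula is needed. As in the original
proof, the first component is continuous in the strong operator topology. An
example shows that norm continuity can fail.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns an equation that arises in the Pontryagin-type maximum
principle for quantum systems driven by a fermion field. When the control
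enters the diffusion term and ranges over a nonconvex set, the classical
stochastic maximum principle of Peng \cite{Peng} involves a second-order
adjoint process. Stochastic calculus for fermion fields was developed by
Barnett, Streater and Wilde \cite{BSW1,BSW2} and by Applebaum and Hudson
\cite{AH}. In that setting P.~Wang and S.~Wang obtained a maximum principle in
\cite{WW1} and solved the second-order adjoint equation in \cite{WW2}. The
latter result has since been applied to linear quadratic control \cite{WWZ}.
Our purpose is to prove it directly.

We first recall the underlying probability space. Let $\Lambda(L^2(\mathbb R^+))$
be the anti-symmetric Fock space, with vacuum $\Omega$ and creation operators
$C(z)$. The fields $\Psi(z):=C(z)+C(\bar z)^*$, $z\in L^2(\mathbb R^+)$,
generate a von Neumann algebra $\sC$, on which $m(f):=\langle\Omega,f\Omega\rangle$
is a faithful normal trace. The completion of $\sC$ for the inner product
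$\langle f,g\rangle:=m(f^*g)$ is denoted by $L^2(\sC)$. The fields with $z$
supported in $[0,t]$ generate the subalgebra $\sC_t$, and
$W(t):=\Psi(\chi_{[0,t]})$ is the fermion Brownian motion.

Fix $T>0$. The second-order adjoint equation is the backward quantum stochastic
differential equation (BQSDE)
\begin{equation}\label{eq:B}
\left\{
\begin{aligned}
dP&=-\{D^*P+PD+F^*PF+F^*Q\Upsilon+Q\Upsilon F-\bH\}\,dt+Q\,dW
   \quad\text{in }[0,T),\\
P(T)&=P_T,
\end{aligned}
\right.
\end{equation}
where $\Upsilon$ is the parity operator, and $D,F$ come from linearizing the
control system. Throughout, as in \cite{WW2}, we assume that
\begin{equation}\label{eq:data}
D,F\in L^2_\bA([0,T];\cL(L^2(\sC))),\quad
\bH\in L^1_\bA([0,T];\cL(L^2(\sC))),\quad
P_T\in\cL(L^2(\sC_T)).
\end{equation}
The spaces are described at the end of this section.

Equation \eqref{eq:B} is interpreted by testing it against forward equations.
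For $t\in[0,T]$, consider the Hilbert spaces
\[
\cV_t:=L^2_\bA([t,T];L^2(\sC)),\qquad
\cH_t:=L^2(\sC_t)\oplus\cV_t\oplus\cV_t .
\]
Each $h=(\xi,u,v)\in\cH_t$ determines a unique solution of
\begin{equation}\label{eq:F}
dx=(Dx+u)\,ds+(Fx+v)\,dW\quad\text{in }(t,T],\qquad x(t)=\xi;
\end{equation}
see Lemma \ref{lem:R}. Let $\cQ(0,T)$ be the set of families
$(Q^{(t)},\widehat Q^{(t)})_{t\in[0,T]}$ such that
\begin{equation}\label{eq:sym}
Q^{(t)},\widehat Q^{(t)}\in\cL(\cH_t;\cV_t),\qquad
Q^{(t)}(0,0,\cdot)^*=\widehat Q^{(t)}(0,0,\cdot).
\end{equation}
We extend operators on $L^2(\sC_t)$ by zero on its orthogonal complement. The
space $C_\bA([0,T];\cL(L^2(\sC)))$ consists of the bounded families
$P(t)\in\cL(L^2(\sC_t))$ that are \emph{strongly continuous}: the map
$t\mapsto P(t)\xi$ is continuous on $[0,T]$ for every $\xi\in L^2(\sC)$.

\begin{defn}[{\cite[Definition 1.1]{WW2}}]
A \emph{relaxed transposition solution} of \eqref{eq:B} is a triple
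$(P(\cdot),Q^{(\cdot)},\widehat Q^{(\cdot)})\in
C_\bA([0,T];\cL(L^2(\sC)))\times\cQ(0,T)$ with the following property. For all
$t\in[0,T]$ and $h_i=(\xi_i,u_i,v_i)\in\cH_t$, $i=1,2$, the corresponding
solutions $x_i$ of \eqref{eq:F} satisfy
\begin{equation}\label{eq:def}
\begin{aligned}
&\langle P_Tx_2(T),x_1(T)\rangle-\int_t^T\langle\bH x_2,x_1\rangle\,ds\\
&\quad=\langle P(t)\xi_2,\xi_1\rangle
 +\int_t^T\big\{\langle Pu_2,x_1\rangle+\langle Px_2,u_1\rangle\big\}\,ds\\
&\qquad+\int_t^T\big\{\langle PFx_2,v_1\rangle
 +\langle Pv_2,Fx_1+v_1\rangle\big\}\,ds\\
&\qquad+\langle Q^{(t)}h_2,v_1\rangle_{\cV_t}
 +\langle v_2,\widehat Q^{(t)}h_1\rangle_{\cV_t}.
\end{aligned}
\end{equation}
\end{defn}

\begin{thm}[{\cite[Theorem 1.1]{WW2}}]\label{thm:main}
Under \eqref{eq:data}, equation \eqref{eq:B} has exactly one relaxed
transposition solution. It satisfies
\begin{equation}\label{eq:est}
\sup_{t\in[0,T]}\|P(t)\|
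+\sup_{t\in[0,T]}\big(\|Q^{(t)}\|+\|\widehat Q^{(t)}\|\big)
\le\cC\big(\|P_T\|+\|\bH\|_{L^1}\big),
\end{equation}
where $\cC$ depends only on $T$, $\|D\|_{L^2}$ and $\|F\|_{L^2}$.
\end{thm}

The statement in \cite{WW2} does not name the topology in which $P$ is
continuous. Step 3 of the proof there treats the continuity of $P(\cdot)\xi$ on
$[t_0,T]$ for $\xi\in L^2(\sC_{t_0})$, and this is included in Theorem
\ref{thm:main}. With the operator norm topology the statement would be false;
see Remark \ref{rem:norm}.

Relaxed transposition solutions were introduced by L\"u and Zhang
\cite{LZ1,LZ2} for classical stochastic evolution equations. The proof in
\cite{WW2}, the only earlier proof of Theorem \ref{thm:main} known to us,
follows their scheme. It develops stochastic integration and duality for
Hilbert--Schmidt-valued processes, and solves \eqref{eq:B} for Hilbert--Schmidt
data with the help of the fermion It\^o formula. It then truncates general data,
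extracts several weak limits, and finally identifies the limit $P$ and proves
its continuity.

We avoid all of these steps. On one Hilbert space of trajectories we write
\[
P(t)=J_t^*R^*MRJ_t ,
\]
where $R$ solves the forward equation, $M$ multiplies by the data, and $J_t$
turns a vector into a step function starting at $t$. Only the elementary
operator $J_t$ depends on time, so strong continuity is immediate. The ordinary
product rule gives \eqref{eq:def} for $v_1=v_2=0$. This special case suffices,
because the last line of \eqref{eq:def} represents, in exactly one way, any
bounded sesquilinear form that vanishes for $v_1=v_2=0$.

Several ingredients have precedents. Du and Meng \cite{DM} and Fuhrman, Hu and
Tessitore \cite{FHT} define the classical second-order adjoint process by a
bilinear form along the homogeneous flow, and Liu and Tang \cite{LT}
characterize it by a related integral equation. Our $P$ is a factorization of
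that form, which also occurs in \cite{WW2} as a consequence of the
approximation. Representing a quadratic functional by an operator on the inputs
is the Hilbert space method of linear quadratic theory; see \cite{MY}. Adjoints
of forward resolvents are used for backward equations in \cite{Dok}. The
two-parameter process in Proposition \ref{prop:P} is akin to the auxiliary
process used for stochastic Volterra equations in \cite{WY}. Finally,
\cite{WW2} already obtains the block $Q^{(t)}(0,0,\cdot)$ by Riesz
representation and halving, and our uniqueness argument is a matrix form of the
one given there. The simplification comes from the factorization of $P$ and from
the reduction to $v_1=v_2=0$.

Section \ref{sec:pre} introduces $R$, $M$ and $J_t$. Section \ref{sec:P}
constructs $P$, and Section \ref{sec:Q} completes the proof of Theorem
\ref{thm:main}.

\medskip
\noindent\textbf{\emph{Notations.}}
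\begin{itemize}
\item Inner products are conjugate-linear in the first variable. We write
$\|\cdot\|_2$ for the norm of $L^2(\sC)$, $\cL$ for spaces of bounded linear
operators, and $\|\cdot\|$ for operator norms. The orthogonal projection of
$L^2(\sC)$ onto $L^2(\sC_t)$ is $E_t$.
\item The subscript $\bA$ means adapted. For a vector process this says that
$x(s)\in L^2(\sC_s)$, and for an operator process that $D(s)$ maps
$L^2(\sC_s)$ into itself. In the spaces $L^p_\bA$ this is required for almost
every $s$.
\item Of an operator process $D\in L^p_\bA$ we use only adaptedness,
measurability of each $D(\cdot)\xi$, and finiteness of
$\|D\|_{L^p}:=(\int_0^T\|D(s)\|^p\,ds)^{1/p}$. These hold for the limits of
adapted step processes considered in \cite{WW2}.
\item $\cC$ is a constant depending only on $T$, $\|D\|_{L^2}$ and
$\|F\|_{L^2}$. It may change from line to line.
\end{itemize}

\section{Preliminaries}\label{sec:pre}

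We need two standard facts about the fermion field.
\begin{itemize}
\item[(F1)] The map $f\mapsto f\Omega$ extends to a unitary from $L^2(\sC)$
onto $\Lambda(L^2(\mathbb R^+))$ that carries $L^2(\sC_t)$ onto
$\Lambda(L^2([0,t]))$ \cite{Segal,BSW1}.
\item[(F2)] Adapted step processes are dense in $\cV_0$. For $v\in\cV_0$ and
$0\le a\le b\le T$, the It\^o--Clifford integral
$\int_a^bv\,dW=\int_0^T\chi_{[a,b]}v\,dW$ is linear in $v$, lies in
$L^2(\sC_b)$, and satisfies
$\|\int_a^bv\,dW\|_2^2=\int_a^b\|v\|_2^2\,ds$ \cite[Section 3]{BSW1}.
\end{itemize}
By (F1), $L^2(\sC)$ is separable, and $E_t$ multiplies the $n$-particle
component by $\chi_{[0,t]^n}$. Hence $t\mapsto E_t$ is strongly continuous, by
dominated convergence. By (F2), the integral is continuous in its upper limit.

Set $N:=\|P_T\|+\|\bH\|_{L^1}$, and define a weight and a measure on $[0,T]$ by
\[
\rho(r):=1+\|D(r)\|^2+\|F(r)\|^2+N^{-1}\|\bH(r)\|,\qquad
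\mu:=\rho(r)\,dr+\delta_T .
\]
The last term of $\rho$ is omitted if $N=0$. The total mass of $\mu$ is at most
\[
\lambda:=T+2+\|D\|_{L^2}^2+\|F\|_{L^2}^2 .
\]
Let $\cX$ be the closed subspace of $L^2([0,T],\mu;L^2(\sC))$ defined by
$x(r)\in L^2(\sC_r)$ for $\mu$-almost every $r$. Thus an element of $\cX$ is an
adapted process defined almost everywhere, together with a value at $T$.
Processes on $[t,T]$ are always extended by zero to $[0,t)$. For $x\in\cX$ and
$\xi\in L^2(\sC)$, define elements of $\cX$ by
\begin{align*}
(Kx)(r)&:=\int_0^rDx\,ds+\int_0^rFx\,dW,\\
(Mx)(r)&:=-\rho(r)^{-1}\bH(r)x(r)\ \text{ for }r<T,\qquad (Mx)(T):=P_Tx(T),\\
(J_t\xi)(r)&:=\chi_{[t,T]}(r)E_t\xi .
\end{align*}
Then $\|M\|\le N$ and $\|J_t\|\le\sqrt\lambda$. The left side of
\eqref{eq:def} is $\langle Mx_2,x_1\rangle_\cX$.

The first lemma is Picard iteration, written in the space $\cX$.

\begin{lem}\label{lem:R}
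The operator $R:=(I-K)^{-1}$ exists in $\cL(\cX)$, and $\|R\|\le\cC$. For
$h=(\xi,u,v)\in\cH_t$, equation \eqref{eq:F} has a unique adapted continuous
solution on $[t,T]$, namely
\begin{equation}\label{eq:Rf}
x=Rf,\qquad
f(r):=\chi_{[t,T]}(r)\Big(\xi+\int_t^ru\,ds+\int_t^rv\,dW\Big).
\end{equation}
Moreover, $\sup_r\|x(r)\|_2\le\cC\|h\|_{\cH_t}$.
\end{lem}

\begin{proof}
Put $c:=T+1$. For $x\in\cX$, the Cauchy--Schwarz inequality and (F2) give
\begin{equation}\label{eq:K}
\|(Kx)(r)\|_2^2\le c\int_0^r\|x(s)\|_2^2\,\rho(s)\,ds .
\end{equation}
By induction,
\[
\|(K^nx)(r)\|_2^2\le\frac{c^n}{(n-1)!}
\Big(\int_0^r\rho\,ds\Big)^{n-1}\|x\|_\cX^2,\qquad n\ge1 .
\]
So $\|K^n\|^2\le(c\lambda)^n/(n-1)!$, and $R=\sum_{n\ge0}K^n$ converges with
$\|R\|\le\cC$.

By \eqref{eq:K}, $K$ preserves the closed subspace of processes that vanish on
$[0,t)$, and hence so does $R$. On this subspace \eqref{eq:F} reads $x=f+Kx$.
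Thus every solution equals $Rf$. Conversely, the representative $f+KRf$ of $Rf$
is adapted and continuous on $[t,T]$, and it solves \eqref{eq:F}. The last
assertion follows from $\sup_r\|f(r)\|_2\le\cC\|h\|_{\cH_t}$ and \eqref{eq:K}.
\end{proof}

\begin{lem}\label{lem:J}
The maps $t\mapsto J_t$ and $t\mapsto J_t^*$ are strongly continuous on $[0,T]$.
\end{lem}

\begin{proof}
We have $J_t\xi=\chi_{[t,T]}E_t\xi$ and $J_t^*y=E_t\int\chi_{[t,T]}\,y\,d\mu$.
The projections $E_t$ are strongly continuous. The map $t\mapsto\chi_{[t,T]}$ is
continuous into $L^2(\mu)$, because $\mu([s,t))=\int_s^t\rho\,dr$ for
$0\le s\le t\le T$. Both claims follow.
\end{proof}

\section{The Solution to the BQSDE}\label{sec:main}

We first construct $P$ and verify \eqref{eq:def} when $v_1=v_2=0$. The general
case then determines $Q^{(\cdot)}$ and $\widehat Q^{(\cdot)}$.

\subsection{The first component of the solution}\label{sec:P}

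Define
\begin{equation}\label{eq:P}
P(t):=J_t^*R^*MRJ_t,\qquad t\in[0,T].
\end{equation}

\begin{prop}\label{prop:P}
The process $P$ belongs to $C_\bA([0,T];\cL(L^2(\sC)))$, and
$\sup_t\|P(t)\|\le\cC N$. If $x_i$ solves \eqref{eq:F} with data
$(\xi_i,u_i,0)\in\cH_t$, $i=1,2$, then
\begin{equation}\label{eq:drift}
\langle Mx_2,x_1\rangle_\cX=\langle P(t)\xi_2,\xi_1\rangle
+\int_t^T\big\{\langle Pu_2,x_1\rangle+\langle Px_2,u_1\rangle\big\}\,ds .
\end{equation}
\end{prop}

\begin{proof}
Since $J_t=J_tE_t$, we have $P(t)=E_tP(t)E_t$, that is,
$P(t)\in\cL(L^2(\sC_t))$. Also $\|P(t)\|\le\lambda\|R\|^2N$. By Lemma
\ref{lem:J}, $P$ is a product of bounded, strongly continuous families, so it
is strongly continuous.

To prove \eqref{eq:drift}, we switch off the forcing at a time $s\in[t,T]$ and
differentiate in $s$. Let $x_i^s\in\cX$ solve \eqref{eq:F} with data
$(\xi_i,\chi_{[t,s]}u_i,0)\in\cH_t$. In particular, $x_i^T=x_i$. We describe
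$x_i^s$ in two ways.

First, $\sigma\mapsto J_\sigma u_i(\sigma)$ is Bochner integrable in $\cX$,
since $J_\sigma$ is bounded and strongly continuous. By Fubini's theorem, its
integral over $[t,s]$ is the process
$r\mapsto\chi_{[t,T]}(r)\int_t^{\min(r,s)}u_i\,d\sigma$. Hence \eqref{eq:Rf}
gives
\begin{equation}\label{eq:int}
x_i^s=RJ_t\xi_i+\int_t^sRJ_\sigma u_i(\sigma)\,d\sigma .
\end{equation}
Second,
\begin{equation}\label{eq:paste}
x_i^s=\chi_{[0,s)}x_i+RJ_sx_i(s).
\end{equation}
Indeed, the right side follows $x_i$ until time $s$. From then on, by Lemma
\ref{lem:R}, it is the solution with $u=v=0$ that starts from $x_i(s)$. It
therefore solves the equation defining $x_i^s$, and uniqueness applies.

By \eqref{eq:int}, the function $\varphi(s):=\langle Mx_2^s,x_1^s\rangle_\cX$ is
absolutely continuous, and for almost every $s$,
\[
\varphi'(s)=\langle MRJ_su_2(s),x_1^s\rangle_\cX
+\langle Mx_2^s,RJ_su_1(s)\rangle_\cX .
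\]
Substitute \eqref{eq:paste}. The trajectories $RJ_su_i(s)$ vanish on $[0,s)$,
and $M$ acts pointwise in time, so the terms $\chi_{[0,s)}x_i$ contribute
nothing. By \eqref{eq:P}, what remains is
\[
\varphi'(s)=\langle P(s)u_2(s),x_1(s)\rangle+\langle P(s)x_2(s),u_1(s)\rangle .
\]
Since $\varphi(t)=\langle P(t)\xi_2,\xi_1\rangle$ and
$\varphi(T)=\langle Mx_2,x_1\rangle_\cX$, integration over $[t,T]$ gives
\eqref{eq:drift}.
\end{proof}

\subsection{The relaxed transposition solution}\label{sec:Q}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Let $P$ be given by \eqref{eq:P}. The definition of $\cQ(0,T)$ imposes no
relation between different times, so we may fix $t\in[0,T]$.

\textbf{Step 1.} We represent the part of \eqref{eq:def} that does not involve
$Q^{(t)}$ or $\widehat Q^{(t)}$. For $h_1,h_2\in\cH_t$, put
\begin{align*}
\Delta(h_2,h_1):={}&\langle Mx_2,x_1\rangle_\cX-\langle P(t)\xi_2,\xi_1\rangle
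-\int_t^T\big\{\langle Pu_2,x_1\rangle+\langle Px_2,u_1\rangle\big\}\,ds\\
&-\int_t^T\big\{\langle PFx_2,v_1\rangle+\langle Pv_2,Fx_1+v_1\rangle\big\}\,ds .
\end{align*}
By Lemma \ref{lem:R}, $x_i$ is linear in $h_i$, and
$\|x_i\|_\cX\le\cC\|h_i\|_{\cH_t}$. By the choice of $\rho$, both
$\|x_i\|_{\cV_t}$ and $\|Fx_i\|_{\cV_t}$ are at most $\|x_i\|_\cX$. Hence
$\Delta$ is sesquilinear, and
$|\Delta(h_2,h_1)|\le\cC N\|h_2\|_{\cH_t}\|h_1\|_{\cH_t}$. The Riesz
representation theorem gives $S\in\cL(\cH_t)$ with
\[
\Delta(h_2,h_1)=\langle Sh_2,h_1\rangle_{\cH_t},\qquad\|S\|\le\cC N .
\]
Write $h=(z,v)$ with $z=(\xi,u)$. By \eqref{eq:drift}, $\Delta$ vanishes when
$v_1=v_2=0$. In this decomposition, therefore,
\[
S=\begin{pmatrix}0&S_{12}\\S_{21}&S_{22}\end{pmatrix}.
\]

\textbf{Step 2.} We prove existence and the estimate. The pairs satisfying
\eqref{eq:sym} are exactly those of the form
\[
Q^{(t)}(z,v)=Q_1z+Q_2v,\qquad\widehat Q^{(t)}(z,v)=\widehat Q_1z+Q_2^*v,
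\]
with $Q_1,\widehat Q_1,Q_2$ bounded and linear. For such a pair, the last line
of \eqref{eq:def} equals
\[
\left\langle\begin{pmatrix}0&\widehat Q_1^{\,*}\\Q_1&2Q_2\end{pmatrix}h_2,\,
h_1\right\rangle_{\cH_t}.
\]
Thus \eqref{eq:def} holds for all $h_1,h_2\in\cH_t$ if and only if this matrix
is $S$, that is, if and only if
\begin{equation}\label{eq:Q}
Q^{(t)}(z,v)=S_{21}z+\tfrac12S_{22}v,\qquad
\widehat Q^{(t)}(z,v)=S_{12}^*z+\tfrac12S_{22}^*v .
\end{equation}
Formulas \eqref{eq:P} and \eqref{eq:Q} therefore define a relaxed transposition
solution. The bounds $\|P(t)\|\le\cC N$ and $\|S\|\le\cC N$ are uniform in $t$,
which proves \eqref{eq:est}.

\textbf{Step 3.} We prove uniqueness. Let $\overline P$ be the first component
of any solution. Taking $u_i=v_i=0$ in \eqref{eq:def} gives
\[
\langle\overline P(t)\xi_2,\xi_1\rangle
=\langle MRJ_t\xi_2,RJ_t\xi_1\rangle_\cX
=\langle P(t)\xi_2,\xi_1\rangle,\qquad\xi_1,\xi_2\in L^2(\sC_t).
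\]
Both operators belong to $\cL(L^2(\sC_t))$, so $\overline P(t)=P(t)$. This holds
for every $t$. By the equivalence in Step 2, the other two components are then
given by \eqref{eq:Q}.
\end{proof}

\begin{rem}\label{rem:norm}
Strong continuity of $P$ cannot be improved to norm continuity. Take
$D=F=\bH=0$ and $0<t_0<T$. By (F1), both $L^2(\sC_{t_0})$ and $L^2(\sC_T)$ are
separable and infinite-dimensional. Choose $P_T\in\cL(L^2(\sC_T))$ that maps the
first isometrically onto the second. For $u_i=v_i=0$, identity \eqref{eq:def}
forces $P(t)\xi=E_tP_T\xi$ for all $\xi\in L^2(\sC_t)$. Given
$t_0\le s<t\le T$, choose the unit vector $\xi\in L^2(\sC_{t_0})$ with
\[
P_T\xi=(t-s)^{-1/2}\big(W(t)-W(s)\big).
\]
Then $P(t)\xi=P_T\xi$ and $P(s)\xi=0$, so $\|P(t)-P(s)\|\ge1$. Since
$\xi\in L^2(\sC_{t_0})$, this conclusion does not depend on how $P(t)$ is
extended outside $L^2(\sC_t)$.
\end{rem}

\begin{thebibliography}{99}

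\bibitem{AH} D.~Applebaum and R.~L.~Hudson,
Fermion It\^o's formula and stochastic evolutions,
\emph{Comm. Math. Phys.} 96 (1984), 473--496.

\bibitem{BSW1} C.~Barnett, R.~F.~Streater and I.~F.~Wilde,
The It\^o--Clifford integral,
\emph{J. Funct. Anal.} 48 (1982), 172--212.

\bibitem{BSW2} C.~Barnett, R.~F.~Streater and I.~F.~Wilde,
The It\^o--Clifford integral II: Stochastic differential equations,
\emph{J. London Math. Soc.} (2) 27 (1983), 373--384.

\bibitem{Dok} N.~Dokuchaev,
Backward parabolic It\^o equations and second fundamental inequality,
arXiv:math/0606595.

\bibitem{DM} K.~Du and Q.~Meng,
A maximum principle for optimal control of stochastic evolution equations,
\emph{SIAM J. Control Optim.} 51 (2013), 4343--4362.

\bibitem{FHT} M.~Fuhrman, Y.~Hu and G.~Tessitore,
Stochastic maximum principle for optimal control of SPDEs,
\emph{Appl. Math. Optim.} 68 (2013), 181--217.

\bibitem{LT} G.~Liu and S.~Tang,
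Maximum principle for optimal control of stochastic evolution equations with
recursive utilities, arXiv:2112.03165.

\bibitem{LZ1} Q.~L\"u and X.~Zhang,
\emph{General Pontryagin-Type Stochastic Maximum Principle and Backward
Stochastic Evolution Equations in Infinite Dimensions},
SpringerBriefs in Mathematics, Springer, 2014.

\bibitem{LZ2} Q.~L\"u and X.~Zhang,
Transposition method for backward stochastic evolution equations revisited, and
its application, arXiv:1405.4454.

\bibitem{MY} L.~Mou and J.~Yong,
Two-person zero-sum linear quadratic stochastic differential games by a Hilbert
space method, \emph{J. Ind. Manag. Optim.} 2 (2006), 95--117.

\bibitem{Peng} S.~Peng,
A general stochastic maximum principle for optimal control problems,
\emph{SIAM J. Control Optim.} 28 (1990), 966--979.

\bibitem{Segal} I.~E.~Segal,
Tensor algebras over Hilbert spaces. II,
\emph{Ann. of Math.} 63 (1956), 160--175.

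\bibitem{WW1} P.~Wang and S.~Wang,
Optimal control of quantum system in fermion fields: Pontryagin-type maximum
principle (I), arXiv:2406.08153.

\bibitem{WW2} P.~Wang and S.~Wang,
Optimal control of quantum stochastic systems in fermion fields: The
Pontryagin-type maximum principle (II), arXiv:2409.01684.

\bibitem{WWZ} P.~Wang, S.~Wang and S.~Zhao,
Quantum stochastic linear quadratic control theory: Closed-loop solvability,
arXiv:2502.19666.

\bibitem{WY} T.~Wang and J.~Yong,
Spike variations for stochastic Volterra integral equations, arXiv:2205.13486.

\end{thebibliography}
\end{document}
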